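# Exact Minimax Risk of Flow Matching at Fixed Noise: When Latent Structure Helps and When It Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching is expected to benefit from low-dimensional structure even when that structure is blurred by noise. We determine the size of this benefit for targets $g(U)+\sigma\xi$ in $\mathbb R^D$, with a $d$-dimensional latent variable and fixed Gaussian noise. Over every Hölder class of generators, the minimax integrated velocity risk is

$$
(1+o(1))\,\frac{\sqrt\pi\,\sigma}{(4D-2)(D-1)!}\cdot\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{D-1/2}.
$$

Neither the latent dimension nor the smoothness appears, and the same formula holds with no latent structure at all. It also holds for almost every smooth generator when the generator is known and only a smooth latent density is unknown. We obtain analogous exact constants for the Wasserstein, Hellinger and score losses, all attained by one explicit estimator. Latent structure begins to help at a sharp regularity threshold: for Gevrey generators of order $s$, the effective number of parameters is $(\log n)^{\min\{D,sd\}+o(1)}$.

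## 1 Introduction

Flow Matching (FM) fits a time-dependent velocity field by regression and produces samples by solving the associated ODE (Lipman et al., 2023). Its success in high dimension is usually attributed to low-dimensional structure in the data. For noiseless data, minimax theory supports this explanation. If the target is a smooth image of a $d$-dimensional latent variable, the optimal Wasserstein exponent depends on $d$ and not on the ambient dimension (Chae, 2022; Stéphanovitch et al., 2023).

Hao and Ji (2026) study whether this benefit survives ambient noise. Following Yakovlev and Puchkin (2025), they consider

$$
X_1=g(U)+\sigma\xi,\qquad U\sim\operatorname{Unif}([0,1]^d),\qquad \xi\sim\mathcal N(0,I_D),\tag{1}
$$

with $g$ $\beta$-Hölder and $\sigma>0$ fixed. They prove upper bounds with leading factor $n^{-2\beta/(2\beta+d)}$ for the velocity risk and the squared Wasserstein error, and interpret these as latent-dimensional behavior. They leave both minimax problems open. They also ask when the statistical complexity of FM is set by the latent mechanism instead of the ambient space.

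We answer these questions in the same fixed-noise regime. For Hölder generators, the complexity is ambient down to the leading constant. The ratio between the minimax risk under (1) and the minimax risk over arbitrary signal laws on the unit ball tends to one. This is true even for $d=1$ and arbitrarily large $\beta$.

The reason is that $n$ noisy observations reveal the moments of the signal up to the degree $m$ at which $m!\approx n$. Latent structure can reduce the risk only by imposing very accurate relations among these moments. A typical smooth surface imposes no such relations, whereas a surface of Gevrey order $s<D/d$ always does.

### 1.1 Main Contributions

- **Exact minimax risk.** We find the minimax velocity, Wasserstein, Hellinger and score risks under (1), including their constants. They coincide with the risks of the unstructured model (Theorem 4.3).
- **Ambient behavior is typical.** The same asymptotics hold for almost every smooth generator, even if it is revealed to the statistician and only the latent density is unknown (Theorems 3.2 and 4.3).
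- **The threshold for latent-dimensional behavior.** For Gevrey order $s>D/d$ the ambient constant persists. For $1\le s<D/d$ the velocity, Wasserstein and Hellinger rates are strictly faster, and we determine their logarithmic exponents (Theorem 4.4).
- **An optimal flow.** One explicit velocity field attains the optimal velocity constant, and its ODE attains the optimal Wasserstein constant (Corollary 5.1).

### 1.2 Other Related Work

**Gaussian mixtures.** Rates of the form $\operatorname{polylog}(n)/n$ are known for unstructured Gaussian mixtures (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020). Logarithmic lower bounds appear in Kim and Guntuboyina (2022) and Polyanskiy and Wu (2021). Chen and Wu (2026) use weighted polynomial inequalities, related to our Lemma A.2(iv), to sharpen empirical Bayes bounds. The preprint arXiv:2612.20249 finds the sharp order of the score risk under tail constraints. These lower bounds use mixing laws with no latent constraint. To our knowledge, the leading constants below are new even for the unstructured model. For (1), Yakovlev and Puchkin (2025) observe that the score is analytic and that the minimax question is therefore delicate.

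**Polynomials on smooth surfaces.** The geometric property we need is known in complex analysis as non-pluripolarity. Diederich and Fornæss (1982) constructed a smooth non-pluripolar curve. Coman et al. (2005) and Eroshkin (2008) proved pluripolarity under Gevrey conditions, and the condition $sd<D$ originates in that literature. We give a self-contained quantitative construction on both sides of this threshold. Its arithmetic part adapts Schmidt's (1991) example for the sharpness of Siegel's lemma.

## 2 Problem Setup and Preliminaries

### 2.1 Notation and conventions

We fix $1\le d<D$ and a known $\sigma>0$, and put

$$R=1/\sigma,\qquad m_n=\frac{\log n}{\log\log n}.$$

Constants $C$ may change from line to line and depend on all fixed parameters, but not on $n$ or on polynomial degrees. We write $x_n\sim y_n$ if $x_n/y_n\to1$.

Let $\mathcal P_k$ be the polynomials on $\mathbb R^D$ of degree at most $k$, and $N_k=\dim\mathcal P_k$. The sum of the absolute values of the coefficients of $Q$ is $|Q|_1$. The standard Gaussian measure is $\gamma$.

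For $s\ge1$, $A>0$ and $F:[0,1]^d\to\mathbb R$, define the Gevrey norm

$$
\|F\|_{s,A}=\sum_{\alpha\in\mathbb Z_+^d}\frac{\|\partial^\alpha F\|_\infty}{A^{|\alpha|}(\alpha!)^s}.
$$

It is submultiplicative by the Leibniz rule. The case $s=1$ corresponds to analytic functions.

### 2.2 Target classes

All generators in the following classes take values in the unit ball.

- $\mathcal M$ consists of the laws of $S+\sigma\xi$, where $S$ is independent of $\xi$ and $\|S\|\le1$.
- $\mathcal H^\beta(H)$ consists of the laws (1) whose generator has $\beta$-Hölder coordinates of radius $H$. This is the class of Hao and Ji (2026).
- $\mathcal G^s(A,H)$ consists of the laws (1) with $\max_i\|g_i\|_{s,A}\le H$.
- For a fixed $g\in C^j$, $\mathcal K^j(g)$ consists of the laws of $g(V)+\sigma\xi$, where $V$ has a density $\rho$ on $[0,1]^d$ with $\|\rho-1\|_{C^j}\le1/2$.

### 2.3 Noisy latent Flow Matching

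Let $X_0\sim\gamma$ be independent of $X_1$, and let $\pi_t$ be the law of $X_t=(1-t)X_0+tX_1$. The population velocity is $v^*(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$. We consider four losses, each with two associated numbers.

| Loss | Definition | $a$ | $c_*$ |
|---|---|---|---|
| Velocity | $\int_0^1\lVert\widehat v(\cdot,t)-v^*(\cdot,t)\rVert_{L^2(\pi_t)}^2\,dt$ | $-1/2$ | $\sqrt\pi\,\sigma/4$ |
| Wasserstein | $W_2^2(\widehat\pi,\pi_1)$ | $-1$ | $\sigma^2$ |
| Hellinger | $\int(\sqrt{\widehat\pi}-\sqrt{\pi_1})^2$ | $0$ | $1/4$ |
| Score | $\lVert\widehat S-\nabla\log\pi_1\rVert^2_{L^2(\pi_1)}$ | $1$ | $\sigma^{-2}$ |

For a given loss, set

$$\mathfrak c=\frac{c_*}{(D+a)(D-1)!}.$$

The minimax expected loss over a class $\mathcal F$, based on $n$ independent observations from $\pi_1$, is $\mathfrak R_n(\mathcal F)$. The infimum is over all estimators of the relevant object.

**Normalization.** Write $Y=X_1/\sigma=\theta+\xi$, so that $\|\theta\|\le R$. Let $p$ denote both the law and the density of $Y$. Its likelihood ratio $\ell=dp/d\gamma$ is $\ell(y)=\mathbb E e^{\theta\cdot y-\|\theta\|^2/2}$. Hence

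$$
1/E\le\ell\le E,\qquad \|\nabla\log\ell\|\le R,\qquad\text{where } E(y)=e^{R\|y\|+R^2/2}.\tag{2}
$$

Let $p_\tau$ be the density of $Y+\tau X_0$. With $\tau=(1-t)/(t\sigma)$, Tweedie's formula gives

$$v^*(x,t)=t^{-1}\{x+\tau\nabla\log p_\tau(x/(t\sigma))\}.$$

Any field $\widehat v$ can be written in this form with some $\widehat S_\tau$ in place of $\nabla\log p_\tau$. Its velocity loss is then

$$
\sigma\int_0^\infty\tau^2\|\widehat S_\tau-\nabla\log p_\tau\|^2_{L^2(p_\tau)}\,d\tau.\tag{3}
$$

## 3 Polynomial Thickness of Latent Generators

This section quantifies how small a nonzero polynomial can be on the image of a generator. Call $g:[0,1]^d\to\mathbb R^D$ *thick* if, for some $C$,

$$|Q|_1\le e^{Ck}\|Q\circ g\|_{L^2([0,1]^d)}\qquad\text{for all }k\ge1,\ Q\in\mathcal P_k.$$

Lebesgue measure on a $D$-dimensional ball satisfies an inequality of the same form. In this sense, polynomials cannot tell a thick surface from a solid body.

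**Theorem 3.1 (Thickness at prescribed regularity).** Fix $s\ge1$ and $A_0>0$. Let $\kappa=1$ if $s>D/d$, and let $\kappa>D/(sd)$ otherwise. There is a constant $C$ such that, for every $k\ge1$, some $G:[0,1]^d\to\mathbb R^D$ satisfies

$$
\max_i\|G_i\|_{s,A_0}\le1,\qquad |Q|_1\le e^{Ck^\kappa}\|Q\circ G\|_{L^2}\quad(Q\in\mathcal P_k).
$$

If $s>D/d$, then $G$ can be taken to be an embedding independent of $k$. In particular, it is thick.

**Theorem 3.2 (Almost every generator is thick).** Let $G$ be the thick embedding of Theorem 3.1. For every Lipschitz $g_0:[0,1]^d\to\mathbb R^D$, the map $g_0+\lambda G$ is thick for Lebesgue-almost every $\lambda\in\mathbb R$.

Thus thick generators are prevalent in every $C^j$, $j\ge1$, in the sense of Hunt et al. (1992). This is what we mean by "almost every generator". The proofs are in Appendix B.

**Proof sketch.** Cantor sets with very rapidly shrinking scales still allow polynomial interpolation at exponential cost. We build a smooth staircase whose range contains a product of such sets and whose level sets contain products of Cantor sets. Interpolating along the level sets, and then across them, controls a polynomial by its values on the graph. Below the threshold, we combine the staircase with a monomial map.

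## 4 Minimax Estimation

### 4.1 An efficient estimator

Let $m=\lceil(1+(\log\log n)^{-1/2})m_n\rceil$. Given a weight $w$ and normalized observations $Y_1,\dots,Y_{n'}$, consider the linear least-squares problem

$$
\min_{P\in\mathcal P_m}\ \int\frac{P^2}{w}\,d\gamma-\frac2{n'}\sum_{i=1}^{n'}\frac{P(Y_i)}{w(Y_i)}.\tag{4}
$$

The estimator has three steps.

1. Solve (4) with $w=1$ on the first $\lceil n/\log n\rceil$ observations. Clip the solution pointwise to $[1/E,E]$ and call the result $\ell_0$.
2. Solve (4) with $w=\ell_0$ on the remaining $n_1$ observations, obtaining $\widehat\ell$.
3. Let $\widehat p$ be the probability measure proportional to $\max\{\widehat\ell,1/(2E)\}\gamma$, and let $\widehat\pi$ be its dilation by $\sigma$. Take $\widehat v$ to be the exact FM velocity of $\widehat\pi$, and $\widehat S=\nabla\log\widehat\pi$.

**Theorem 4.1 (Upper bound without latent structure).** For each of the four losses, this estimator has expected loss at most $(1+o(1))\,\mathfrak c\,m_n^{D+a}/n$, uniformly over $\mathcal M$.

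### 4.2 Lower bounds and exact risk

**Proposition 4.2 (From thickness to risk).** Fix $\eta\in(0,1/8)$. Let $m$, $r>0$ and $G:[0,1]^d\to[-1,1]^D$ depend on $n$, with $m\to\infty$, $m=o(\log n)$, $r=O(1)$ and $\|rG\|\le R$. Suppose that

$$
r^{-m}\sqrt{m!}=n^{1/2-2\eta+o(1)},\qquad |Q|_1\le n^{o(1)}\|Q\circ G\|_{L^2}\quad(Q\in\mathcal P_{2m}).\tag{5}
$$

Let $\mathcal F_n$ consist of the laws of $\sigma rG(V)+\sigma\xi$, where $V$ has a density $1+Q\circ G$ with $|Q|_1\le n^{-\eta}$. Then, for each of the four losses,

$$\mathfrak R_n(\mathcal F_n)\ge(1-o(1))\,\mathfrak c\,m^{D+a}/n.$$

Combining these results gives the main theorem.

**Theorem 4.3 (Exact minimax risk).** For each of the four losses,

$$
\mathfrak R_n(\mathcal F)\sim\frac{c_*}{(D+a)(D-1)!}\cdot\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{D+a}
$$

whenever $\mathcal F$ is one of the following classes:

1. the unstructured class $\mathcal M$;
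2. $\mathcal H^\beta(H)$, for any $\beta,H>0$;
3. $\mathcal G^s(A,H)$, for any $s>D/d$ and $A,H>0$;
4. $\mathcal K^j(g)$, for any $j\ge1$ and any thick $g\in C^j$ with values in the unit ball.

In particular, no bound $C(\log n)^b/n$ with $b$ depending only on $(d,\beta)$ can hold in all ambient dimensions, even if $C$ depends on $D$.

**Proof sketch.** Hermite coefficients of $\ell$ of degree $k$ are at most $R^k/\sqrt{k!}$, so degrees beyond $m_n$ are negligible. Each remaining direction is estimated with variance $1/n$, and a direction of degree $k$ has loss weight approximately $c_*k^a$. Summing these weights gives the upper bound. On a thick surface, a tiny smooth change of the latent density moves each direction independently by much more than $n^{-1/2}$. The van Trees inequality then matches the constant.

### 4.3 The latent-dimensional regime

**Theorem 4.4 (The Gevrey threshold).** Let $1\le s\le D/d$ and $A,H>0$. For the velocity, Wasserstein and Hellinger losses,

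$$
\mathfrak R_n(\mathcal G^s(A,H))=\frac1n(\log n)^{sd(1+a/D)+o(1)}.
$$

Both regimes are summarized by $N_{\rm eff}=(\log n)^{\min\{D,sd\}}$. Up to factors $(\log n)^{o(1)}$, the Hellinger, velocity and Wasserstein risks are respectively

$$\frac{N_{\rm eff}}n,\qquad \frac{N_{\rm eff}^{1-1/(2D)}}n,\qquad \frac{N_{\rm eff}^{1-1/D}}n.$$

The results of this section are proved in Appendix C.

## 5 Distributional Convergence of the Learned Flow

The field of Section 4.1 is the exact velocity of a probability path. Its sampling error therefore requires no Grönwall estimate.

**Corollary 5.1 (An asymptotically optimal flow).** For $\gamma$-almost every initial point, the ODE $\dot Z_t=\widehat v(Z_t,t)$ has a unique solution on $[0,1)$ with a limit $Z_1$. If $Z_0\sim\gamma$, then for every class $\mathcal F$ in Theorem 4.3,

$$
\sup_{\pi_1\in\mathcal F}\mathbb E\,W_2^2(\operatorname{Law}(Z_1),\pi_1)\sim\mathfrak R_n(\mathcal F)\sim\frac{\sigma^2}{(D-1)(D-1)!}\cdot\frac{m_n^{D-1}}n.
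$$

*Proof.* Condition on the data and let $\widehat X_1\sim\widehat\pi$. This law has Gaussian tails, so $\widehat v$ is smooth on $\mathbb R^D\times[0,1)$. Its interpolation laws solve the continuity equation with velocity $\widehat v$, and the mean speed is at most $\mathbb E\|\widehat X_1-X_0\|<\infty$.

A solution of the continuity equation with a locally Lipschitz, integrable velocity is transported by the characteristics (Ambrosio et al., 2008, Proposition 8.1.8). The trajectories have finite expected length, so $Z_1$ exists and has law $\widehat\pi$. Theorems 4.1 and 4.3 finish the proof. ∎

## 6 Discussion and Conclusion

At fixed noise, a latent generator of finite smoothness gives no first-order advantage in large samples. What matters is whether its image nearly satisfies polynomial equations, and Gevrey regularity forces a gain once $sd<D$. The upper bounds of Hao and Ji (2026) are consistent with this, but their exponent is not the statistical complexity of the model.

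Our results are asymptotic, with $D$ and $\sigma$ fixed, and $m_n$ grows very slowly. They do not exclude large gains from latent structure at moderate sample sizes, or when $\sigma\to0$ or $D\to\infty$ with $n$. The optimal estimator is a polynomial plug-in estimator, and we do not claim that neural empirical risk minimization attains its constant. The exact asymptotics for $s\le D/d$, and the score rate in that range, remain open.

## References

- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*.
- Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.
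- Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint.
- Coman, D., Levenberg, N. and Poletsky, E. (2005). Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.*
- Diederich, K. and Fornæss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.*
- Eroshkin, O. (2008). Pluripolarity of manifolds. *Contemp. Math.*
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Hao, L. and Ji, S. (2026). Flow Matching under noisy latent structure: beyond exact low-dimensional support. arXiv:2609.38918.
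- Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kim, A. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.*
- Lipman, Y., Chen, R., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow Matching for generative modeling. *ICLR*.
- Mahler, K. (1962). On some inequalities for polynomials in several variables. *J. London Math. Soc.*
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. Preprint.
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*
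- Schmidt, W. (1991). *Diophantine Approximations and Diophantine Equations*. Springer.
- *Sharp minimax rates for estimating Gaussian mixture scores under tail constraints* (2026). arXiv:2612.20249.
- Stéphanovitch, A., Aamari, E. and Levrard, C. (2023). Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.
- Yakovlev, K. and Puchkin, N. (2025). Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662.

## Appendix A. Population Estimates

All estimates here are uniform over the law of $\theta$. We write $\|\cdot\|_p$ and $\|\cdot\|_\gamma$ for the $L^2$ norms. For a weight $1/E\le w\le E$, put $\langle P,Q\rangle_{[w]}=\int PQ/w\,d\gamma$.

### A.1 Hermite expansions

Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. They satisfy $\|\mathrm{He}_\alpha\|_\gamma^2=\alpha!$ and $\mathsf N\,\mathrm{He}_\alpha=|\alpha|\mathrm{He}_\alpha$, where $\mathsf N=-\Delta+y\cdot\nabla$. Let $\Pi_k$ be the projection onto $\mathcal P_k$ in $L^2(\gamma)$.

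Hypercontractivity gives $\|P\|_{L^q(\gamma)}\le C_q^k\|P\|_{L^1(\gamma)}$ on $\mathcal P_k$ (Janson, 1997, Chapter 5). Every power of $E$ is $\gamma$-integrable, so Hölder's inequality yields the following fact.

**Norm equivalence.** On $\mathcal P_k$, $k\ge1$, any two $L^q(\gamma)$ norms with fixed finite exponents, and with weights between fixed powers of $E$, are equivalent up to $C^k$. They also bound the same norms of the gradient, up to $C^k$.

For a signed measure $\nu$ on a centered ball of radius $r\le2R$, set

$$\ell_\nu(y)=\int e^{\theta\cdot y-\|\theta\|^2/2}d\nu=\sum_\alpha\frac{\mathrm{He}_\alpha(y)}{\alpha!}\int\theta^\alpha d\nu.$$

Its component of degree $j$ has $L^2(\gamma)$ norm at most $\|\nu\|_{\rm TV}\,r^j/\sqrt{j!}$. Summing over $j>k$ gives

$$
\|(I-\Pi_k)\ell_\nu\|_{L^q(\gamma)}+\|\nabla(I-\Pi_k)\ell_\nu\|_{L^q(\gamma)}\le\|\nu\|_{\rm TV}\,\frac{(C_qr)^k}{\sqrt{k!}}.\tag{6}
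$$

### A.2 The quadratic forms of the losses

For $f\in L^2(p)$, let $f^\circ=f-\int f\,dp$ and $f_\tau=\mathbb E[f(Y)\mid Y+\tau X_0=\cdot\,]$. Norms of $f_\tau$ are taken in $L^2(p_\tau)$ and are nonincreasing in $\tau$. Put

$$\|f\|_{-1}=\sup\Big\{\int f^\circ u\,dp:\|\nabla u\|_p\le1\Big\}.$$

The four losses have the quadratic forms

$$
B_{\rm vel}(f)=\frac\sigma2\int_0^\infty\|f^\circ_\tau\|^2d\tau,\quad B_W(f)=\sigma^2\|f\|_{-1}^2,\quad B_{\rm Hel}(f)=\frac14\|f^\circ\|_p^2,\quad B_{\rm sc}(f)=\sigma^{-2}\|\nabla f\|_p^2.
$$

We write $B$ for the form of the loss under consideration. The measure $p$ satisfies a Poincaré inequality with constant $e^{4R^2}$ (Bardet et al., 2018). Together with the next lemma, this shows that $B(f)\le C\|f\|_p^2$ when $a\le0$.

**Lemma A.1 (Comparison with the Gaussian).** Let $h=f\sqrt\ell$, so that $\|h\|_\gamma=\|f\|_p$. Then

$$\big|\|\nabla f\|_p-\|\nabla h\|_\gamma\big|\le R\|f\|_p,\tag{7}$$

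$$\big|\|f_\tau\|-\|(1+\tau^2)^{-\mathsf N/2}h\|_\gamma\big|\le R\tau\|f\|_p.\tag{8}$$

The map $f\mapsto f^\circ_\tau$ has squared Hilbert–Schmidt norm at most $C(\tau^{-2D}+\tau^{-2})$.

*Proof.* Inequality (7) follows from $\sqrt\ell\,\nabla f=\nabla h-\frac12h\nabla\log\ell$.

For (8), let $\mathbb E_0$ denote conditional expectation given $Y+\tau X_0$ in the reference model $Y\sim\gamma$. Put $\omega=(\ell(Y)/\mathbb E_0\ell(Y))^{1/2}$. By Bayes' formula, $\|f_\tau\|$ is the reference $L^2$ norm of $\mathbb E_0[h\omega]$. By Mehler's formula, the norm of $\mathbb E_0h$ is $\|(1+\tau^2)^{-\mathsf N/2}h\|_\gamma$.

The conditional law of $Y$ is Gaussian with covariance at most $\tau^2I$. Also $\mathbb E_0\omega^2=1$ and $\|\nabla\omega\|\le R\omega/2$. The Gaussian Poincaré inequality therefore gives

$$\mathbb E_0(\omega-1)^2=2(1-\mathbb E_0\omega)\le2\operatorname{Var}_0\omega\le R^2\tau^2.$$

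Conditional Cauchy–Schwarz proves (8).

Let $\varphi_\tau$ be the density of $\tau X_0$. The squared Hilbert–Schmidt norm equals

$$\int\frac{\operatorname{Var}\varphi_\tau(y-Y)}{p_\tau(y)}\,dy.$$

This is at most $(4\pi\tau^2)^{-D/2}\int p_{\tau/\sqrt2}/p_\tau$. For $\tau\le3$, comparing the mixtures component by component gives

$$p_{\tau/\sqrt2}(y)/p_\tau(y)\le Ce^{-\tau^2(\|y\|-R)_+^2/C},$$

which yields the bound $C\tau^{-2D}$.

For $\tau\ge3$, Jensen's inequality gives $p_\tau(y)\ge\varphi_\tau(y-\mathbb EY)/C$. Bound the variance by the second moment about $\varphi_\tau(y-\mathbb EY)$. The integral is then at most $C\,\mathbb E(e^{\|Y-\mathbb EY\|^2/\tau^2}-1)\le C\tau^{-2}$. ∎

List the degrees of the nonconstant monomials as $k_1\le k_2\le\cdots$. Degree $k$ has multiplicity $\binom{k+D-1}{D-1}$, so

$$c_*\sum_{k_j\le m}k_j^a\sim\mathfrak c\,m^{D+a}.\tag{9}$$

**Lemma A.2 (Spectral estimates).**

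(i) If $a\le0$, every orthonormal family $(e_j)$ in $L^2(p)$ with at most $N_m$ elements satisfies $\sum_jB(e_j)\le(1+o(1))\mathfrak c\,m^{D+a}$ as $m\to\infty$.

(ii) If $f=f^\circ$, $\|f\|_p=1$ and $\|\nabla f\|_p\le\sqrt k+C$, then $B_{\rm vel}(f)\ge(1-o(1))\frac{\sqrt\pi\sigma}4k^{-1/2}$ as $k\to\infty$.

(iii) If $a\le0$, $k\ge2$ and $\Pi_k(f\sqrt\ell)=0$, then $B(f)\le Ck^a(\log k)\|f\|_p^2$.

(iv) Orthonormalize the Hermite polynomials, with or without the constant one, in order of increasing degree for $\langle\cdot,\cdot\rangle_{[\ell]}$. Each resulting polynomial $\phi$ of degree $k$ satisfies $\big|\|\nabla(\phi/\ell)\|_p-\sqrt k\big|\le R$.

*Proof.* (i) The Hellinger case is immediate. For $B_W$, let $\lambda_j$ be the nonzero eigenvalues of the form $\|\nabla f\|_p^2$. The min–max principle and (7) give $\sqrt{\lambda_j}\ge\sqrt{k_j}-R$, and the Poincaré inequality gives $\lambda_1\ge1/C$. Ky Fan's inequality bounds the sum by $\sigma^2\sum_{j\le N_m}\lambda_j^{-1}$, and (9) applies.

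For $B_{\rm vel}$, (8) and Ky Fan's inequality give

$$\Big(\sum_j\|(e_j^\circ)_\tau\|^2\Big)^{1/2}\le\Big(\sum_{|\alpha|\le m}(1+\tau^2)^{-|\alpha|}\Big)^{1/2}+R\tau\sqrt{N_m}.$$

Take the $L^2$ norm over $\tau\in[0,m^{-1/4}]$. The first term gives the asserted main term, because $\int_0^\infty(1+\tau^2)^{-k}d\tau\sim\sqrt\pi/(2\sqrt k)$. The second has squared norm $O(m^{D-3/4})$. By the Hilbert–Schmidt bound, the range $\tau>m^{-1/4}$ contributes $O(m^{(2D-1)/4})$. Both errors are $o(m^{D-1/2})$.

(ii) Jensen's inequality for the spectral measure of $\mathsf N$, with (7) and (8), gives

$$\|f_\tau\|\ge e^{-\tau^2(\sqrt k+C)^2/2}-R\tau.$$

Integrate the square over $[0,T/\sqrt k]$. Let $k\to\infty$ and then $T\to\infty$.

(iii) Take $\|f\|_p=1$. The Hellinger case is trivial. For centered $u$, (7) and the Poincaré inequality give

$$\int fu\,dp=\int h\,u\sqrt\ell\,d\gamma\le k^{-1/2}\|\nabla(u\sqrt\ell)\|_\gamma\le Ck^{-1/2}\|\nabla u\|_p.$$

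This settles $B_W$. For $B_{\rm vel}$, let $\tau_0=\sqrt{2\log k/k}$. Then (8) gives $\|f_{\tau_0}\|\le C\tau_0$, so $\|f^\circ_\tau\|\le C\min\{\tau_0,1/\tau\}$ for $\tau\ge\tau_0$. Hence $B_{\rm vel}(f)\le C\tau_0$.

(iv) The polynomial $\mathsf N\phi-k\phi$ lies in the span of the basis elements of lower degree. Thus $\langle\mathsf N\phi,\phi\rangle_{[\ell]}=k$. With $f=\phi/\ell$, Gaussian integration by parts gives

$$\|\nabla f\|_p^2=\int\nabla f\cdot(\nabla\phi-\phi\nabla\log\ell)\,d\gamma=k-\int f\,\nabla f\cdot\nabla\log\ell\,dp.$$

So $x=\|\nabla f\|_p$ satisfies $|x^2-k|\le Rx$, which implies $|x-\sqrt k|\le R$. ∎

### A.3 Linearization

For a random function $F$, write $F=O_*(n^{-b})$ if, for every fixed $q$,

$$\Big(\mathbb E\int|F|^qd\gamma\Big)^{1/q}\le n^{-b+o(1)}$$

uniformly over the target class. By Hölder's inequality, exponents add under products, and multiplication by powers of $E$ does not change them.

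**Lemma A.3 (Plug-in losses).** Let $\widetilde\ell$ be bounded by a random multiple of a power of $E$, with $\widetilde\ell-\ell=O_*(n^{-1/2})$. Put $\widetilde f=\widetilde\ell/\ell-1$. If $a\le0$, the plug-in estimator based on $\widehat p\propto\max\{\widetilde\ell,1/(2E)\}\gamma$ satisfies

$$(\mathbb E\,\mathrm{Loss})^{1/2}\le(1+o(1))\,(\mathbb EB(\widetilde f))^{1/2}+o(n^{-1/2}).$$

The same holds for the score if also $\nabla(\widetilde\ell-\ell)=O_*(n^{-1/2})$.

*Proof.* The floor is active only where $\widetilde f\le-1/2$, and it changes $\widetilde f$ by at most $2\widetilde f^2$. The normalizing constant is bounded below. Hence $f=\widehat p/p-1$ satisfies

$$f=\widetilde f^{\,\circ}+O_*(n^{-1}),\qquad(1+f)^{-1}=O_*(1).$$

For $a\le0$ it therefore suffices to compare the loss with $B(f)$.

*Hellinger.* Use $|\sqrt{1+f}-1-f/2|\le f^2$.

*Velocity.* Let $K(\tau)=\mathrm{KL}(p_\tau\,\|\,\widehat p_\tau)$. The relative de Bruijn identity is

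$$K'(\tau)=-\tau\|\nabla\log(p_\tau/\widehat p_\tau)\|^2_{L^2(p_\tau)}.$$

Hence (3) is at most $\sigma\int_0^\infty K$, as in the proof of Proposition 3.2 of Hao and Ji (2026). For $u>-1$ we have $u-\log(1+u)\le u^2/2+|u|^3/(1+u)$. Hölder's and Jensen's inequalities then give

$$K(\tau)\le\tfrac12\|f_\tau\|^2+\|f_\tau\|^{3/2}\|f\|_{L^{12}(p)}^{3/2}\|(1+f)^{-1}\|_{L^8(p)}.$$

Since $\|f_\tau\|\le C\min\{1,1/\tau\}\|f\|_p$, the last term has expected integral at most $n^{-3/2+o(1)}$.

*Wasserstein.* We use the Benamou–Brenier bound along a linear interpolation (see Peyre, 2018). If $f_0,f_1$ are centered and $1+(1-\lambda)f_0+\lambda f_1\ge c(\lambda)\ge0$, then

$$W_2\big((1+f_0)p,(1+f_1)p\big)\le\|f_1-f_0\|_{-1}\int_0^1c(\lambda)^{-1/2}d\lambda.$$

Let $\delta=n^{-1/4}$ and $f'=(f\mathbf 1_{|f|\le\delta})^\circ$. Then $|f'|\le2\delta$ and $\|f-f'\|_p\le\|f^2\|_p/\delta$. Apply the bound from $0$ to $f'$ with $c=1-2\delta$, and from $f'$ to $f$ with $c=(1-\lambda)(1-2\delta)$. This gives

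$$W_2(p,\widehat p)\le(1-2\delta)^{-1/2}\big(\|f\|_{-1}+C\|f^2\|_p/\delta\big).$$

The last term has root mean square at most $n^{-3/4+o(1)}$.

*Score.* Off the floor, $\nabla\log(\widehat p/p)=\nabla\widetilde f/(1+\widetilde f)$ and $(1+\widetilde f)^{-1}\le2E^2$. On the floor, whose indicator is at most $4\widetilde f^2$, this gradient has norm at most $2R$. So it equals $\nabla\widetilde f+O_*(n^{-1})$. ∎

## Appendix B. Proofs for Polynomial Thickness

If $g$ is Lipschitz, $Q\in\mathcal P_k$ and $|Q|_1=1$, then $Q\circ g$ is bounded by $C^k$ and is $C^k$-Lipschitz. Integrating over a small ball around a maximum point gives

$$\|Q\circ g\|_{L^2}\ge C^{-k}\|Q\circ g\|_\infty^{1+d/2}.\tag{10}$$

It therefore suffices to prove thickness in the supremum norm.

### B.1 Proof of Theorem 3.1

Put $D'=D-d$.

**Step 1: Interpolation on Cantor sets.** Suppose that $0<\epsilon_1\le1/2$ and $0<\epsilon_{t+1}\le\epsilon_t/3$. Let

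$$K=\Big\{\sum_t\omega_t\epsilon_t:\omega_t\in\{0,1\}\Big\}.$$

Consider the $2^T$ points that use only the first $T\ge1$ digits. For each of them, exactly $2^{T-t}$ others first differ from it at digit $t$, and these are at distance at least $\epsilon_t/2$. For a univariate $P$ of degree less than $2^T$, Lagrange interpolation gives

$$|P|_1\le\exp\Big(C2^T\sum_{t\le T}2^{-t}\log\frac1{\epsilon_t}\Big)\max_K|P|.\tag{11}$$

The same bound holds on any image of $K$ in $[0,3]$ under a map that does not decrease distances. It extends to product sets by tensorization.

**Step 2: A Gevrey staircase.** Suppose $s>1$, and fix $\chi>D'/(d(s-1))$ with $\chi\ne1$. For $b<1/2$, consider the points $\sum_{j\ge1}\omega_j(1-b)b^{j-1}$ of $[0,1]$. Their level-$j$ intervals are separated by at least $(1-2b)b^{j-1}$.

Fix $s_0\in(1,s)$. Mollification with a compactly supported kernel of Gevrey order $s_0$ extends the digit $\omega_j$ to a function $\Omega_j:[0,1]\to[0,1]$ with $\|\Omega_j^{(k)}\|_\infty\le(Cb^{-j})^k(k!)^{s_0}$. Consequently,

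$$\|\Omega_j\|_{s,A_0}\le\sum_k\frac{(Cb^{-j})^k}{(k!)^{s-s_0}}\le\exp\big(Cb^{-j/(s-s_0)}\big).$$

Fix an integer $J\ge2$. In each of the $d$ latent coordinates, leave the digits with $J\mid j$ unused. List all other digits by increasing level, and distribute them cyclically among $i=1,\dots,D'$. The $t$-th digit assigned to $i$ belongs to some coordinate $l(i,t)$ and has level

$$j(i,t)\le\frac{D't}{d(1-1/J)}+1.$$

Choose $b$ close to $1/2$, $s_0$ close to $1$, and $J$ large. Then $b^{-j(i,t)/(s-s_0)}\le C2^{\chi't}$ for some $\chi'<\chi$. Define

$$\epsilon_t=3^{-t}e^{-2^{\chi t}},\qquad y_i(u)=\sum_{t\ge1}\epsilon_t\,\Omega_{j(i,t)}(u_{l(i,t)}).$$

These series converge in $\|\cdot\|_{s,A_0}$.

Let $K_1$ be the Cantor set of $(\epsilon_t)$, and let $K_0$ be that of $((1-b)b^{tJ-1})_t$. For each $z\in K_1^{D'}$, the level set $\{y=z\}$ contains a translate of $K_0^d$, obtained by varying the unused digits. By (11), interpolation in degree at most $k$ costs $e^{C(1+k)}$ on $K_0$ and $\exp(C(1+k)^{\max\{1,\chi\}})$ on $K_1$.

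**Step 3: A monomial substitution.** For $q\ge1$, choose pairwise coprime integers $p_{il}\in[q,Cq]$, for $i\le D'$ and $l\le d$. Powers of distinct fixed primes suffice, and we take all $p_{il}=1$ when $q=1$. Put $P_l=\prod_ip_{il}$ and $e_i=\prod_lp_{il}$, and define

$$G_i(u)=e^{y_i(u)/e_i}\prod_lu_l^{P_l/p_{il}}\quad(i\le D'),\qquad G_{D'+l}(u)=u_l^{P_l}\quad(l\le d).$$

The exponent of $u_l$ in $G^\alpha$ is

$$\nu_l(\alpha)=\sum_{i\le D'}\alpha_iP_l/p_{il}+\alpha_{D'+l}P_l.$$

Reducing modulo each $p_{il}$ shows that $\nu(\alpha)$ determines $\alpha_i$ modulo $e_i$ for $i\le D'$. Also, $\nu(\alpha)$ and $\alpha_1,\dots,\alpha_{D'}$ together determine $\alpha$. Thus, for $Q\in\mathcal P_k$,

$$Q\circ G=\sum_\nu u^\nu e^{c_\nu\cdot y}Q_\nu(e^{y_1},\dots,e^{y_{D'}}),$$

where $c_\nu\in[0,1)^{D'}$, $\nu_l\le Ckq^{D'}$, $\deg Q_\nu\le k/q^d$ and $\sum_\nu|Q_\nu|_1=|Q|_1$.

Interpolate in $u$ on each level set from Step 2. This bounds every $Q_\nu$ on $(\exp K_1)^{D'}$ by $e^{Ckq^{D'}}\|Q\circ G\|_\infty$. Interpolating each $Q_\nu$ then gives

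$$|Q|_1\le\exp\Big(Ckq^{D'}+C(1+k/q^d)^{\max\{1,\chi\}}\Big)\|Q\circ G\|_\infty.\tag{12}$$

Submultiplicativity gives $\|G_i\|_{s,A_0}\le e^{Cq^{D'}}$. Dividing $G$ by this number only changes the constant in (12).

**Step 4: Choice of parameters.**

- If $s>D/d$, take $\chi<1$ and $q=1$. The exponent in (12) is $O(k)$, and $G$ is a fixed multiple of the graph map $(e^{y(u)},u)$.
- If $1<s\le D/d$, take $q^{D'}=k^{D/(sd)-1}$. Then $k/q^d=k^{D(s-1)/(sD')}$. The exponent is $O(k^\kappa)$ once $\chi$ is close enough to $D'/(d(s-1))$.
- If $s=1$, take $y=0$ and $q=(2k)^{1/d}$. Each $Q_\nu$ is constant, so only the interpolation in $u$ is needed. The exponent is $O(k^{D/d})$.

Inequality (10) completes the proof. ∎

### B.2 Proof of Theorem 3.2

Let $g_\lambda=g_0+\lambda G$ and $N=N_{2m}$. Let $\Delta_m(\lambda)$ be the determinant of the $L^2$ Gram matrix of $(g_\lambda^\alpha)_{|\alpha|\le2m}$. It is a polynomial in $\lambda$ of degree at most $4mN$. Its leading coefficient is the Gram determinant for $G$, which is at least $e^{-CmN}$.

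By Pólya's inequality, a monic polynomial $P$ of degree $M$ satisfies $\operatorname{Leb}\{|P|\le\delta^M\}\le4\delta$. Hence, for $\delta<1$,

$$\operatorname{Leb}\{\lambda:\Delta_m(\lambda)^{1/(mN)}\le e^{-C}\delta^4\}\le4\delta.\tag{13}$$

Suppose $g_\lambda$ is not thick. By (10), for every $T>0$ there are $k$ and $Q\in\mathcal P_k$ with $|Q|_1=1$ and $\|Q\circ g_\lambda\|_\infty\le e^{-Tk}$. For $m\ge k$, the subspace $Q^{\lfloor m/k\rfloor}\mathcal P_m$ of $\mathcal P_{2m}$ has dimension at least $2^{-D}N$.

Mahler's (1962) inequality states that $\prod_i|P_i|_1\le2^{D\deg P}|P|_1$ when $P=\prod_iP_i$. Therefore every $P$ in this subspace satisfies

$$\|P\circ g_\lambda\|_\infty\le C^me^{-Tm/2}|P|_1,$$

with $C$ independent of $T$. So at least $2^{-D}N$ eigenvalues of the Gram matrix are at most $C^me^{-Tm}$, and all are at most $C^m$.

Since $T$ is arbitrary, $\Delta_m(\lambda)^{1/(mN)}\to0$. Thus $\lambda$ belongs to the set in (13) for all large $m$. By Fatou's lemma, such $\lambda$ form a set of measure at most $4\delta$. Let $\delta\to0$. ∎

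### B.3 Reparameterization

**Lemma B.1 (Absorbing a latent density).** Let $A_0=A/(8(ed)^{s-1})$. Suppose that $\rho$ is a probability density on $[0,1]^d$ and that $\epsilon=\|\rho-1\|_{s,A_0}$ is sufficiently small. Then some diffeomorphism $\psi$ of the cube sends the uniform law to $\rho$ and satisfies $\|F\circ\psi\|_{s,A}\le2^d\|F\|_{s,A_0}$ for every $F$.

*Proof.* Let $\rho_i$ be the marginal density of the first $i$ coordinates, with $\rho_0=1$. The Rosenblatt map

$$\Psi_i(u)=\frac{\int_0^{u_i}\rho_i(u_1,\dots,u_{i-1},v)\,dv}{\rho_{i-1}(u_1,\dots,u_{i-1})}$$

sends $\rho$ to the uniform law. Set $\psi=\Psi^{-1}$. Partial integration is bounded for the Gevrey norm, so a Neumann series gives $\|\Psi_i-u_i\|_{s,A_0}\le C\epsilon$.

Fix a point $u$ and an order $k\ge1$, and put $\varrho=1/(A_0k^{s-1})$. Note that $\alpha!\le k^{|\alpha|-1}$ for $1\le|\alpha|\le k$. Hence, on the complex polydisc of radius $\varrho$, the degree-$k$ Taylor polynomial of $F$ at $u$ is bounded by $\|F\|_{s,A_0}$. That of $\Psi$ has the form $\Psi(u)+z+V(z)$, with $V(0)=0$ and $\|V\|_\infty\le C\epsilon\varrho$.

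For small $\epsilon$, Cauchy's estimate shows that $V$ is a $\frac12$-contraction on the polydisc of radius $\varrho/2$. Thus $z+V(z)$ has a holomorphic inverse on the polydisc of radius $\varrho/4$. Composing it with the Taylor polynomial of $F$ gives a function with the same $k$-jet as $F\circ\psi$ at $\Psi(u)$. For $|\alpha|=k$, Cauchy's estimate and $k^k\le(ed)^k\alpha!$ yield

$$\|\partial^\alpha(F\circ\psi)\|_\infty\le\|F\|_{s,A_0}\,\alpha!\,(4/\varrho)^k\le\|F\|_{s,A_0}(\alpha!)^s(A/2)^k.$$

Summing over $\alpha$ proves the claim. ∎

## Appendix C. Proofs for Minimax Estimation

### C.1 Proof of Theorem 4.1

**Step 1: Bias and moments.** For the chosen $m$ and every fixed $C$, Stirling's formula gives

$$C^m=n^{o(1)},\qquad C^m/\sqrt{m!}=o(n^{-1/2}).$$

Let $1/E\le w\le E$, and let $(\phi_j)$ be an orthonormal basis of $\mathcal P_m$ for $\langle\cdot,\cdot\rangle_{[w]}$. The coefficient vector of the solution of (4) is the empirical mean of $\Phi=(\phi_j/w)_j$. The expected solution is therefore the $[w]$-projection of $\ell$ onto $\mathcal P_m$.

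Write the solution as $\ell+b+\zeta$, where $b$ is the bias and $\zeta\in\mathcal P_m$ is centered. The projection fixes $\Pi_m\ell$. By (6) and norm equivalence, $b$ and $\nabla b$ are $o(n^{-1/2})$ in every $L^q(\gamma)$, uniformly in $w$.

Norm equivalence also gives $\mathbb E\|\Phi(Y)\|^q\le C_q^m$. By the Marcinkiewicz–Zygmund inequality, $\zeta$ and $\nabla\zeta$ are $O_*(n^{-1/2})$ at both stages. Clipping reduces the pointwise error by (2), so $\ell_0-\ell=O_*(n^{-1/2})$.

**Step 2: Variance at the second stage.** Condition on $\ell_0$ and put $\epsilon_0=C^m\|\ell_0-\ell\|_\gamma$. All moments of $\epsilon_0$ tend to zero. For $P\in\mathcal P_m$, Cauchy–Schwarz and norm equivalence give

$$\int\frac{P^2\ell}{\ell_0^2}\,d\gamma\le(1+\epsilon_0)\|P\|_{[\ell_0]}^2,\qquad\|P\|^2_{[\ell]}\le(1+\epsilon_0)\|P\|^2_{[\ell_0]}.$$

The first inequality implies

$$\mathbb E\big[\langle\zeta,P\rangle_{[\ell_0]}^2\mid\ell_0\big]\le\frac{1+\epsilon_0}{n_1}\|P\|_{[\ell_0]}^2.\tag{14}$$

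By the second, the conditional covariance operator of $\zeta/\ell$ in $L^2(p)$ has norm at most $(1+\epsilon_0)^2/n_1$. Its range lies in $\mathcal P_m/\ell$. For any orthonormal basis $(e_j)$ of that space, it follows that

$$\mathbb EB(\zeta/\ell)\le\frac{1+o(1)}n\sum_jB(e_j)\le(1+o(1))\frac{\mathfrak c\,m^{D+a}}n.$$

The last step uses Lemma A.2(i) when $a\le0$, and Lemma A.2(iv) with (9) for the score. Since $m\sim m_n$, Lemma A.3 completes the proof. ∎

### C.2 Proof of Proposition 4.2

Let $p$ and $\ell$ correspond to $\theta=rG(U)$. Put $N=N_m-1=n^{o(1)}$ and $\Xi=r^{-m}\sqrt{m!}$. Note that $C^m=n^{o(1)}$.

**Step 1: Tangent directions.** Let $\phi_1,\dots,\phi_N$ be obtained from the nonconstant Hermite polynomials as in Lemma A.2(iv). Choose $Q_j\in\mathcal P_{2m}$ so that

$$\int(rG)^\alpha\,Q_j(G)\,du=\int\phi_j\,\mathrm{He}_\alpha\,d\gamma\qquad(|\alpha|\le2m).$$

The right side vanishes if $\alpha=0$ or $|\alpha|>m$, and is otherwise at most $C^m\sqrt{m!}$ in absolute value. By (5), the Gram matrix of the $G^\alpha$ has inverse of norm at most $n^{o(1)}$. Hence $Q_j$ exists and $|Q_j|_1\le n^{o(1)}\Xi$.

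Set $f_j=\mathbb E[Q_j(G(U))\mid Y=\cdot\,]$. By construction, $f_j$ is centered and $\Pi_{2m}(\ell f_j)=\phi_j$. By (6), the difference $f_j-\phi_j/\ell$ and its gradient have $L^2(p)$ norm at most

$$n^{o(1)}\,\Xi\,\frac{r^{2m}}{\sqrt{(2m)!}}\le\frac{n^{o(1)}}\Xi\le n^{-1/4}.$$

Multiply the families $(f_j)$ and $(Q_j)$ by the inverse square root of the Gram matrix of $(f_j)$, keeping the same notation. Now the $f_j$ are centered and orthonormal, and

$$\big|\|\nabla f_j\|_p-\sqrt{k_j}\big|\le R+1,\qquad|Q_j|_1\le n^{1/2-2\eta+o(1)}.\tag{15}$$

**Step 2: A linear submodel.** Let $\delta=n^{-1/2}\log n$ and $\vartheta\in[-\delta,\delta]^N$. Put $Q_\vartheta=\sum_j\vartheta_jQ_j$ and $f_\vartheta=\sum_j\vartheta_jf_j$. For large $n$ we have $|Q_\vartheta|_1\le n^{-\eta}$. So the latent density $1+Q_\vartheta\circ G$ defines a member of $\mathcal F_n$, with normalized law

$$p_\vartheta=(1+f_\vartheta)p,\qquad|(f_\vartheta)_\tau|\le n^{-\eta}\quad(\tau\ge0).$$

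Its Fisher information matrix is at most $(1-n^{-\eta})^{-1}I$.

Give the coordinates of $\vartheta$ independent priors with density $\delta^{-1}\cos^2(\pi x/(2\delta))$, whose Fisher information is $\pi^2/\delta^2$. For every unit vector $c$ and every estimator $T$, the van Trees inequality (Gill and Levit, 1995) gives

$$\mathbb E(T-c\cdot\vartheta)^2\ge\Big(\frac n{1-n^{-\eta}}+\frac{\pi^2}{\delta^2}\Big)^{-1}=\frac{1-o(1)}n.$$

Let $\mathcal A$ be a linear map from $\mathbb R^N$ to a Hilbert space. Summing over its singular directions gives, for every estimator $T$,

$$\mathbb E\|T-\mathcal A\vartheta\|^2\ge(1-o(1))\|\mathcal A\|_{\rm HS}^2/n.\tag{16}$$

**Step 3: Velocity, score and Hellinger losses.** Replacing the integrating measure $(p_\vartheta)_\tau$ by $p_\tau$ changes (3) by a factor $1+o(1)$. Moreover,

$$\nabla\log(p_\vartheta)_\tau-\nabla\log p_\tau=\frac{\nabla(f_\vartheta)_\tau}{1+(f_\vartheta)_\tau}.$$

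Let $\mathcal A\vartheta=(\nabla(f_\vartheta)_\tau)_{\tau>0}$, with the Hilbert norm defined by (3). The heat equation gives $\frac d{d\tau}\|f_\tau\|^2=-2\tau\|\nabla f_\tau\|^2$, so $\|\mathcal A\vartheta\|^2=B_{\rm vel}(f_\vartheta)$. Dropping the denominator above changes the target by at most $2n^{-\eta}\|\mathcal A\vartheta\|=o(n^{-1/2})$.

Therefore (16) bounds the Bayes risk below by $(1-o(1))n^{-1}\sum_jB_{\rm vel}(f_j)$. Lemma A.2(ii), (15) and (9) give the claim.

For the score, use the same argument with $\mathcal A\vartheta=\nabla f_\vartheta/\sigma$ in $L^2(p)$. For the Hellinger loss, use $\mathcal A\vartheta=f_\vartheta\sqrt p/2$ in $L^2(dy)$. In both cases the linearization error is $o(n^{-1/2})$, and $\|\mathcal A\|_{\rm HS}^2\sim\mathfrak c\,m^{D+a}$ by (15) and (9).

**Step 4: Wasserstein loss.** Let $\Gamma_{ij}=\int\nabla f_i\cdot\nabla f_j\,dp$. The Poincaré inequality gives $\Gamma\succeq I/C$. For an arbitrary estimator $\widehat p$, put $\widehat\vartheta_j=\int f_j\,d\widehat p$ and $W=W_2(\widehat p,p_\vartheta)$. Orthonormality gives $\int f_j\,dp_\vartheta=\vartheta_j$.

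For $c\in\mathbb R^N$, the Hessian of $f_c$ is the posterior expectation of $(Q_c\circ G-f_c)(\theta-\mathbb E[\theta\mid Y])^{\otimes2}$. Its norm is at most

$$2R^2|Q_c|_1\le n^{1/2-\eta}(c^\top\Gamma c)^{1/2}.$$

Apply Taylor's formula to $f_c$ along an optimal coupling, and take the supremum over $c^\top\Gamma c\le1$. This gives

$$\|\Gamma^{-1/2}(\widehat\vartheta-\vartheta)\|\le(1+n^{-\eta})W+n^{1/2-\eta}W^2.$$

Project $\widehat\vartheta$ onto $[-\delta,\delta]^N$ in the norm on the left. The inequality persists, and its left side is now at most $C\delta\sqrt N=n^{-1/2+o(1)}$. Treating the cases $W\le C\delta\sqrt N$ and $W>C\delta\sqrt N$ separately, we obtain

$$W\ge(1-o(1))\|\Gamma^{-1/2}(\widehat\vartheta-\vartheta)\|.$$

By (16), the Bayes risk in the original units is at least $(1-o(1))\sigma^2\operatorname{tr}(\Gamma^{-1})/n$. Finally, $\operatorname{tr}\Gamma^{-1}\ge\sum_j1/\Gamma_{jj}$, and (15) and (9) apply. ∎

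### C.3 Proof of Theorem 4.3

Every class is contained in $\mathcal M$, so Theorem 4.1 gives the upper bounds. For the lower bounds, take $m=\lfloor(1-4\eta)m_n\rfloor$. Then (5) holds for every fixed thick $G$ and fixed $r>0$.

For class 3, take $A_0$ from Lemma B.1 and $G$ from Theorem 3.1. Fix $r$ with $\sigma r\sqrt D\le1$ and $2^d\sigma r\le H$. Submultiplicativity gives $\|Q\circ G\|_{s,A_0}\le|Q|_1$. By Lemma B.1, for large $n$ each member of $\mathcal F_n$ has an admissible generator $\sigma rG\circ\psi$. Hence $\mathcal F_n\subset\mathcal G^s(A,H)$.

Classes 1 and 2 contain such a Gevrey class with a sufficiently small radius.

For class 4, equip $C^j$ with an equivalent submultiplicative norm. Write $g=\sigma rG$, where each coordinate of $G$ has norm at most one. Then $\mathcal F_n\subset\mathcal K^j(g)$ for large $n$.

In every case, Proposition 4.2 gives the claimed constant multiplied by $(1-4\eta)^{D+a}$. Let $\eta\to0$. ∎

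### C.4 Proof of Theorem 4.4

Write $L=\log n$.

**Step 1: Lower bound.** Fix $\kappa'>\kappa>D/(sd)$ and $\eta=1/10$. Let $m=\lfloor L^{1/\kappa'}\rfloor$, and take $G$ from Theorem 3.1 at degree $2m$, with $A_0$ as in Lemma B.1. Both $e^{Cm^\kappa}$ and $m!$ are $n^{o(1)}$.

Choose $r$ so that $r^{-m}\sqrt{m!}=n^{1/2-2\eta}$. Then $r\to0$ and (5) holds. Lemma B.1 gives $\mathcal F_n\subset\mathcal G^s(A,H)$ for large $n$. Apply Proposition 4.2 and let $\kappa'\downarrow D/(sd)$.

For $s=D/d$, the upper bound follows from Theorem 4.1. Assume from now on that $sd<D$, and return to the quantities $m,\ell_0,\widehat\ell,\zeta,\Phi$ of the second stage in Appendix C.1.

**Step 2: An algebraic model.** Approximate $g$ by Taylor polynomials of degree $\lceil L\rceil-1$ on cubes of side at most $1/(eA\lceil L\rceil^{s-1})$. The error in each coordinate is at most $H/n$. These piecewise polynomials lie in a fixed linear space of dimension $M\le CL^{sd}$. On this space, the map

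$$g\longmapsto\sum_{|\alpha|\le m}\frac{\mathrm{He}_\alpha}{\alpha!}\int(g/\sigma)^\alpha du$$

is polynomial of degree at most $m$. Let $\mathcal V\subset\mathcal P_m$ be the closure of its image. The approximation changes each moment by at most $C^m/n$. By (6),some deterministic $\ell^\sharp\in\mathcal V$ satisfies $\ell^\sharp-\ell=o(n^{-1/2})$ in every $L^q(\gamma)$.

**Step 3: Projection onto the model.** Condition on $\ell_0$, and use the $[\ell_0]$ inner product in this step. Let $\check\ell$ be a measurably chosen nearest point of $\mathcal V$ to $\widehat\ell$, and put $u=\check\ell-\ell^\sharp$. For large $n$, the minimizing property gives

$$\|u\|^2\le2\langle\zeta,u\rangle+2n^{-1/2}\|u\|.\tag{17}$$

In particular, $\|u\|\le2\|\zeta\|+2n^{-1/2}$, so $\check\ell-\ell=O_*(n^{-1/2})$.

Cover the ball of radius $4L^Dn^{-1/2}$ around $\ell^\sharp$ by a grid of mesh $L^{-2D}n^{-1/2}$. Since $N_m\le L^D$, this uses $S\le CL^{4D}$ hyperplanes, and each cell has diameter at most $\delta=L^{-D}n^{-1/2}$.

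By Warren's theorem, $S$ polynomials of degree at most $m$ in $M$ variables have at most $(CmS)^M$ sign patterns (see Goldberg and Jerrum, 1995). Hence the points of $\mathcal V-\ell^\sharp$ of norm at most $3L^Dn^{-1/2}$ have a $\delta$-net $\mathcal U$ with

$$\log|\mathcal U|\le CL^{sd}\log L.$$

Let $Z$ be the maximum of $|\langle\zeta,u'\rangle|/\|u'\|$ over nonzero $u'\in\mathcal U$. On the event $\|\zeta\|\le L^Dn^{-1/2}$, we have $\langle\zeta,u\rangle\le Z(\|u\|+\delta)+1/n$. Then (17) gives $\|u\|^2\le C(Z^2+1/n)$.

The complementary event contributes $O(1/n)$ to $\mathbb E\|u\|^2$. Indeed, (14) and the moment bounds on $\Phi$ give $\mathbb E\|\zeta\|^4\le CN_m^2/n^2$.

To bound $Z$, truncate $\Phi$ at norm $n^{1/4}$. The discarded part of $\zeta$ has second moment at most $n^{-3/2+o(1)}$. For the remaining part, Bernstein's inequality and a union bound apply, with the variance bound from (14). They give $\mathbb EZ^2\le CL^{sd}(\log L)/n$. Therefore

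$$\mathbb E\|\check\ell-\ell\|^2_{[\ell_0]}\le CL^{sd}(\log L)/n.\tag{18}$$

**Step 4: Correction of the low degrees.** Let $k=\lceil L^{sd/D}\rceil$, which is at most $m$ for large $n$. Define

$$\widetilde\ell=\check\ell+\sqrt{\ell_0}\;\Pi_k\frac{\widehat\ell-\check\ell}{\sqrt{\ell_0}}.$$

Then $\widetilde\ell-\ell=\sqrt{\ell_0}\,(h_1+h_2)$, where

$$h_1=\Pi_k\frac{\widehat\ell-\ell}{\sqrt{\ell_0}},\qquad h_2=(I-\Pi_k)\frac{\check\ell-\ell}{\sqrt{\ell_0}}.$$

Both functions are $O_*(n^{-1/2})$ by norm equivalence. Since $\ell_0-\ell=O_*(n^{-1/2})$, we get

$$\widetilde\ell/\ell-1=(h_1+h_2)/\sqrt\ell+O_*(n^{-1}).$$

Up to a bias $o(n^{-1/2})$, the function $h_1$ is conditionally centered. By (14), its conditional covariance in $L^2(\gamma)$ has rank at most $N_k$ and norm at most $(1+\epsilon_0)/n_1$. Lemma A.2(i) therefore gives

$$\mathbb EB(h_1/\sqrt\ell)\le Ck^{D+a}/n.$$

Lemma A.2(iii) and (18) give

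$$\mathbb EB(h_2/\sqrt\ell)\le Ck^{D+a}(\log L)^2/n.$$

By Lemma A.3, the plug-in estimator based on $\widetilde\ell$ has risk at most $CL^{sd(1+a/D)}(\log L)^2/n$. This matches the exponent in Step 1. ∎
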